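# From Image Error to Set Error in Stationary Learning Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) can output a set of points by drawing each point as a Gaussian pulse. For stationary tasks, the mean squared error (MSE) of such images transfers from small training windows to large ones. The error of the decoded set is harder to control, because large windows contain arbitrarily large and tight clusters. In this paper, we bound the set error by the image error, uniformly in the window size and without assuming any separation. For Poisson targets of any intensity in $\mathbb R^d$, an $L^q$ image error $\varepsilon$ yields a worst-case matching error of order $p$ equal to $\varepsilon^{1+o(1)}$ if and only if $1/p\ge 1/q+1/d$. For $d\ge2$, the optimal density of missed and false targets is $\varepsilon^{q+o(1)}$. A decoder without tuning parameters attains both rates. In the plane, the density of missed targets is therefore almost proportional to the MSE, and the mean position error is almost proportional to its square root.

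## I. Introduction

If a network draws nearly the right picture of a set, does it know the set? Owerko, Kanatsoulis, Bondarchuk, Bucci and Ribeiro [1] solve large spatial problems by representing sets as sums of Gaussian pulses and training a CNN on small windows. Their theorem bounds the MSE per unit volume of the output image on arbitrarily large windows. Their tracking experiments decode the image and report the optimal sub-pattern assignment (OSPA) metric [2], which the theorem does not cover. The same mismatch between pixel losses and position errors has been noted in pose estimation [3].

Decoding is a Gaussian deconvolution problem, and its worst-case theory is pessimistic. For mixtures with a fixed number of components, the stability exponent deteriorates as that number grows [4], [5]. The closest work to ours is by Hundrieser, Manole, Litskevich and Munk [6], who treat a fixed, known number $k$ of equal weights. Their worst-case rate is the $k$th root of the noise level, and their local rates depend on products of distances between clusters. Without a bound on the number of components, transport errors decay logarithmically [7]. Nguyen, Le, Bariletto and Ho [8] recently showed that even the mass of an isolated component then admits no polynomial rate. Random centers crowded into a fixed cube can also be exponentially ill-conditioned [9].

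Super-resolution theory obtains Lipschitz bounds from a minimum separation, or from a bound on the number of sources per resolution cell [10]–[12]. Positivity can replace separation when the number of sources is fixed [13]. The targets in [1] form a Poisson process, which violates all of these conditions as the window grows.

In this paper, we show that the worst case is rare enough to be averaged out. The main step is to isolate a bounded cluster from its random surroundings at a cost of only $\varepsilon^{-\eta}$, for any $\eta>0$. To our knowledge, this gives the first polynomial stability bound for Gaussian images of a Poisson process that is uniform in the window size. Our contributions are the following.

- **(C1)** Bound the set error by the image error, for an arbitrary estimate and at any target density.
- **(C2)** Determine exactly which image losses control which OSPA orders at an almost linear rate.
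- **(C3)** Find the sharp exponent for missed and false targets.
- **(C4)** Turn the MSE transfer guarantee of [1] into a guarantee on decoded sets.

## II. Recovering Sets from Stationary Signals

We take the pulse width as the unit of length. Let $g$ be the standard Gaussian density on $\mathbb R^d$. The image of a multiset $\mathcal Y$ is
$$G_{\mathcal Y}(t)=\sum_{y\in\mathcal Y}g(t-y).$$
Let $\mathcal C_T=[-T/2,T/2]^d$, with indicator function $\sqcap_T$, and let $B_r$ be the closed ball of radius $r$ about the origin.

### A. Errors Between Sets

**Definition 1.** Fix a cutoff $c>0$ and an order $p\ge1$. For finite multisets $\mathcal Y,\mathcal Z$, let
$$D_p(\mathcal Y,\mathcal Z)=\min\sum_{(y,z)}\min(c,|y-z|)^p+c^p\big||\mathcal Y|-|\mathcal Z|\big|,$$
where the minimum is over matchings that cover the smaller multiset. For a tolerance $r>0$, let $M_r(\mathcal Y,\mathcal Z)$ be the least total number of points left unmatched when only pairs within distance $r$ may be matched.

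The OSPA metric of [2] is $(D_p/\max(|\mathcal Y|,|\mathcal Z|))^{1/p}$, and $M_r$ counts missed and false targets. We normalize both $D_p$ and $M_r$ by the volume of the window, as [1] does for the MSE.

### B. Stability on a Window

Let the targets $\mathcal Y$ be a random finite subset of $\mathcal C_T$, and let the estimate $\mathcal Z$ be a random finite multiset in $\mathcal C_T$.

**Assumption 1.** There is $\lambda>0$ such that, for every measurable $f\ge0$,
$$\mathbb E\sum_{y\in\mathcal Y}f(y,\mathcal Y\setminus\{y\})\le\lambda\int_{\mathbb R^d}\mathbb E f(x,\mathcal Y)\,dx.$$

This is a bound on the conditional intensity. It holds for Poisson and Cox processes with intensity at most $\lambda$ by the Mecke formula, and for locally stable Gibbs processes by the Georgii–Nguyen–Zessin formula [14]. It is preserved by restriction to a window.

**Assumption 2.** For some $q\in[1,\infty)$ and $\varepsilon>0$,
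$$\frac1{T^d}\,\mathbb E\int_{\mathbb R^d}|G_{\mathcal Y}-G_{\mathcal Z}|^q\,dt\le\varepsilon^q.$$

Nothing else is required of $\mathcal Z$. It may have the wrong cardinality, and it may concentrate its errors on the hardest clusters of $\mathcal Y$.

**Theorem 1.** *Let $d\ge2$, $p,q\in[1,\infty)$ and $c,r,\lambda,\eta>0$, and put $p_*=qd/(q+d)$. There is $\varepsilon_0>0$, depending only on these parameters, such that for all $\varepsilon\le\varepsilon_0$ and $T\ge1$, Assumptions 1 and 2 imply*
$$\frac{\mathbb E D_p(\mathcal Y,\mathcal Z)}{T^d}\le\varepsilon^{\min(p,p_*)-\eta},\qquad \frac{\mathbb E M_r(\mathcal Y,\mathcal Z)}{T^d}\le\varepsilon^{q-\eta}.\tag{1}$$

Appendix A contains the proof. It shows that, outside a small exceptional set and up to a factor $\varepsilon^{-\eta}$, the displacement of a target $y$ is controlled by the local image error times
$$\kappa(y)=\prod_{y'\in\mathcal Y\setminus\{y\}}\max\big(1,|y-y'|^{-1}\big).$$
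This condition number has finite moments of all orders below $d$. Hölder's inequality then produces the exponent $p_*$.

### C. Decoding the Output of a Network

A network output $\hat Y$ is generally not the image of a set. We decode it by a measurable choice of
$$\mathcal Z_T\in\operatorname*{argmin}_{\mathcal Z}\ \|\sqcap_T\hat Y-G_{\mathcal Z}\|_{L^q(\mathbb R^d)},\tag{2}$$
where $\mathcal Z$ ranges over finite multisets in $\mathcal C_T$. The minimum exists because the objective is continuous in the points and diverges as $|\mathcal Z|\to\infty$. The decoder does not use $\lambda$, $\varepsilon$ or the number of targets.

**Corollary 1.** *Let $d\ge2$, let $\mathcal Y$ be a point process on $\mathbb R^d$ satisfying Assumption 1, and put $\mathcal Y_T=\mathcal Y\cap\mathcal C_T$. Suppose that*
$$T^{-d}\,\mathbb E\int_{\mathcal C_T}|\hat Y-G_{\mathcal Y}|^q\,dt\le\varepsilon^q.$$
*Then (1) holds for $(\mathcal Y_T,\mathcal Z_T)$ with $\varepsilon$ replaced by $\varepsilon+T^{-1/q}$, whenever this sum is small enough.*

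The additional term accounts for pulses cut by the edge of the window.

## III. Limits of Decoding

We now show that the exponents $p$ and $q$ in (1), and the threshold $p_*$, cannot be improved. In this section, $\mathcal Y$ is a Poisson process of intensity $\lambda$ on $\mathbb R^d$, with $d\ge1$. Call a field $\hat Y$ *$\varepsilon$-accurate* if it is jointly stationary with $\mathcal Y$ and
$$\mathbb E|\hat Y(0)-G_{\mathcal Y}(0)|^q\le\varepsilon^q.$$
A *decoder* is any measurable rule that maps $T$ and the entire field $\hat Y$ to a finite multiset $\mathcal Z_T$.

**Theorem 2.** *Let $k\in\{1,2,3\}$, with $k\ne2$ if $d=1$, and put*
$$\gamma_k=q\,\frac{p+(k-1)d}{kq+(k-1)d}.$$
*There is $b>0$ such that, for every small $\varepsilon$, some $\varepsilon$-accurate field forces*
$$T^{-d}\,\mathbb E D_p(\mathcal Y_T,\mathcal Z_T)\ge b\,\varepsilon^{\gamma_k}$$
*for all decoders and all $T\ge1$. Another $\varepsilon$-accurate field forces $T^{-d}\,\mathbb EM_r(\mathcal Y_T,\mathcal Z_T)\ge b\,\varepsilon^q$.*

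The proof, in Appendix E, reflects tight clusters of $k$ targets in a way that preserves their moments of degree below $k$. To combine the two theorems, define
$$\mathcal R_{p,q}(\varepsilon)=\inf_{\text{decoders}}\ \sup_{\hat Y\ \varepsilon\text{-accurate}}\ \limsup_{T\to\infty}\big(T^{-d}\,\mathbb ED_p(\mathcal Y_T,\mathcal Z_T)\big)^{1/p}.$$

**Corollary 2.** *For all $d\ge1$, $\lambda>0$ and $p,q\in[1,\infty)$,*
$$\mathcal R_{p,q}(\varepsilon)=\varepsilon^{1+o(1)}\ \text{ as }\varepsilon\to0\quad\Longleftrightarrow\quad\frac1p\ge\frac1q+\frac1d.$$

In particular, the almost linear rate never holds on the line. For the MSE, the plane is the lowest dimension in which it holds for some order $p$.

## IV. Multi-Target Tracking

In the tracking model of [1], the initial and newborn targets are Poisson, and targets move and die independently. On the whole plane, their positions at each time step therefore form a stationary Poisson process.

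Suppose the CNN is trained on an input window that exceeds the output window by the receptive field. No training output then sees the padding. By stationarity, the MSE per unit area on the plane equals the expected training loss $\mathcal L$. This is the padding-free case of [1, Theorem 1].

Corollary 1 applies with $q=2$ and $\varepsilon^2=\mathcal L$. The Poisson lower tail bound gives
$$\mathbb E\,\mathrm{OSPA}_p^p\le 2(\lambda T^2)^{-1}\mathbb ED_p+c^pe^{-\lambda T^2/8}.$$
Hence, once $\mathcal L+1/T$ is small, the least squares decoder satisfies
$$\mathbb E\,\mathrm{OSPA}_1(\mathcal Y_T,\mathcal Z_T)\le(\mathcal L+1/T)^{1/2-\eta}.$$
Table I collects the resulting rates.

**Table I.** Worst-case error of the best decoder in the plane, for MSE $\mathcal L\to0$ and after $T\to\infty$. Constants are omitted.

| Error | Lower bound | Upper bound |
|---|---|---|
| Missed and false targets per unit area | $\mathcal L$ | $\mathcal L^{1-o(1)}$ |
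| Matching error of order 1 | $\mathcal L^{1/2}$ | $\mathcal L^{1/2-o(1)}$ |
| Matching error of order 2 | $\mathcal L^{3/10}$ | $\mathcal L^{1/4-o(1)}$ |

Order 2, which [1] reports, transfers at a polynomial rate that is strictly slower than the root MSE. We do not determine its exact exponent. By Corollary 2, no $L^q$ loss with finite $q$ controls it almost linearly. A uniform bound $|\hat Y-G_{\mathcal Y}|\le\varepsilon$ does, because $p_*\to2$ as $q\to\infty$.

The choice of decoder also matters. The method of [1] reads the number of targets from the $L^1$ norm of the image. For $\hat Y=G_{\mathcal Y}+\sqrt{\mathcal L}$, it overcounts by $\sqrt{\mathcal L}$ targets per unit area. The decoder (2) makes only $\mathcal L^{1-o(1)}$ such errors.

## V. Conclusions

This paper showed that a small image error guarantees a small set error on arbitrarily large windows, even when the targets are not separated. We found the sharp exponent for missed and false targets when $d\ge2$, and the exact range in which position errors are almost linear in the image error. The exact exponent outside that range remains open. As in the analysis of [1], signals are continuous rather than sampled. The results are asymptotic in $\varepsilon$, and we make no claim that (2) can be computed efficiently.

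## Appendix A: Proof of Theorem 1

Throughout the appendices, $C$ denotes constants that depend only on the fixed parameters, and $\varepsilon$ is small in terms of those parameters. For a real polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Put
$$w(x)=e^{-|x|^2/4},\qquad\mathcal E(x)=\int|G_{\mathcal Y}-G_{\mathcal Z}|(t)\,w(t-x)\,dt.$$

Iterating Assumption 1 gives, for sums over distinct points and $f\ge0$,
$$\mathbb E\sum_{y_1,\dots,y_m}f(y_1,\dots,y_m,\mathcal Y\setminus\{y_1,\dots,y_m\})\le\lambda^m\int\mathbb Ef(x_1,\dots,x_m,\mathcal Y)\,dx.\tag{3}$$
Expanding the product $\prod_y(1+(e^{\phi(y)}-1))$ then gives, for $\phi\ge0$,
$$\mathbb E\exp\sum_{y\in\mathcal Y}\phi(y)\le\exp\Big(\lambda\int(e^\phi-1)\Big).\tag{4}$$

We use the *greedy matching*, also known as the stable matching [15]. It scans the pairs $(y,z)$ by increasing distance and accepts a pair if both of its points are free.

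Call a closed ball of radius $h$ *balanced* if it contains equally many points of the two multisets, and the concentric ball of radius $3h$ contains no further points. Pairs inside a balanced ball are scanned before pairs that leave it. Its points are therefore matched greedily among themselves, within distance $2h$.

The proof rests on two lemmas. The first isolates a cluster, and the second resolves it.

**Lemma 1.** *Let $d\ge2$, $\eta\in(0,1)$ and $K>1$. There are $k\in\mathbb N$ and $\theta_\circ>0$ with the following property. For every $x_0\in\mathbb R^d$ there is an event $\Omega(x_0)$, depending only on $\mathcal Y$, of probability at least $1-\varepsilon^{K-1}$. On this event, for every $\mathcal Z$ with $\mathcal E(x_0)\le\varepsilon^\eta$, some ball centered at $x_0$ with radius in $[\varepsilon^\eta,\varepsilon^{\theta_\circ}]$ is balanced. The parts $S\subset\mathcal Y$ and $S'\subset\mathcal Z$ in this ball have at most $k$ points each, and*
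$$\Big|\sum_{y\in S}P(y-x_0)-\sum_{z\in S'}P(z-x_0)\Big|\le\varepsilon^{-\eta}(\mathcal E(x_0)+\varepsilon)\|P\|\qquad(\deg P\le k).$$

**Lemma 2.** *Let a set $S$ and a multiset $S'$ in $B_{1/2}$ each have $n\le k$ points. Suppose that $|\sum_SP-\sum_{S'}P|\le\zeta\|P\|$ for $\deg P\le k$, where $\zeta>0$. Then a greedy matching pairs each $y\in S$ with a point at distance at most*
$$C\zeta\prod_{y'\in S\setminus\{y\}}|y-y'|^{-1},$$
*where $C$ depends only on $k$ and $d$.*

*Good and bad cubes.* Take $\eta$ small and $K=d+2q+1$. Cover $\mathcal C_T$ by at most $(2T)^d$ disjoint unit cubes of a grid. For the cube with center $a$, let $\mathcal E_a$ be the supremum of $\mathcal E$ over the cube, and let $\mu_a=\sum_yw(y-a)$.

For $x$ in the cube, $w(t-x)\le Ce^{-|t-a|^2/8}$. Jensen's inequality and Assumption 2 therefore give
$$\sum_a\mathbb E\,\mathcal E_a^q\le CT^d\varepsilon^q.\tag{5}$$
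By (4), $\mathbb Ee^{\mu_a}\le C$. The cube contains at most $C\mu_a$ points of $\mathcal Y$. Since $w=(4\pi)^{d/2}g*g$ and $g\le w$, it contains at most $C\sum_zw(z-a)\le C(\mu_a+\mathcal E_a)$ points of $\mathcal Z$.

Fix an $\varepsilon$-net of each cube with at most $C\varepsilon^{-d}$ points. Call the cube *good* if

1. $\mu_a\le\varepsilon^{-\eta}$,
2. $\Omega(x_0)$ occurs at every net point, and
3. $\mathcal E_a\le\varepsilon^\eta$.

Let $A_a$ be the event that condition 1 or 2 fails, so $\mathbb P(A_a)\le C\varepsilon^{2q}$. Distinguishing whether condition 3 holds, we get
$$(\mu_a+\mathcal E_a)\mathbf 1_{\text{bad}}\le(\mu_a+1)\mathbf 1_{A_a}+2\varepsilon^{-\eta}(\mathcal E_a/\varepsilon^\eta)^q.$$
Let $N_{\rm bad}$ count the points of both multisets in bad cubes. By Cauchy–Schwarz and (5),
$$\mathbb EN_{\rm bad}\le CT^d\varepsilon^{q-(q+1)\eta}.\tag{6}$$

*Missed and false targets.* Every point in a good cube is within $\varepsilon$ of a net point, and hence lies in a balanced ball from Lemma 1. It is matched within distance $2\varepsilon^{\theta_\circ}\le r$. Thus $M_r\le N_{\rm bad}$.

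*Position errors.* By Lemma 2, a target $y$ in a good cube with center $a$ is matched within distance $C\zeta_y\kappa(y)$, where $\zeta_y=\varepsilon^{-\eta}(\mathcal E_a+\varepsilon)$. For any $0<u<\min(p,p_*)$, it follows that
$$D_p\le c^pN_{\rm bad}+C\sum_{y\text{ good}}(\zeta_y\kappa(y))^u.$$
Define $s$ by $1/u=1/q+1/s$, so that $0<s<d$. By Assumption 1 and (4),
$$\mathbb E\sum_y\kappa(y)^s\le\lambda T^d\exp\Big(\lambda\int_{B_1}|x|^{-s}dx\Big)\le CT^d.$$
A good cube holds at most $C\varepsilon^{-\eta}$ targets, so (5) gives $\mathbb E\sum_{y\text{ good}}\zeta_y^q\le CT^d\varepsilon^{q(1-2\eta)}$. Hölder's inequality and (6) now yield
$$T^{-d}\,\mathbb ED_p\le C\varepsilon^{q-(q+1)\eta}+C\varepsilon^{u(1-2\eta)}.$$
Here $p_*<q$, $\eta$ is arbitrarily small, and $u$ is arbitrarily close to $\min(p,p_*)$. This proves (1). ∎

*Proof of Corollary 1.* By minimality in (2),
$$\|G_{\mathcal Z_T}-G_{\mathcal Y_T}\|_q\le2\|\sqcap_T(\hat Y-G_{\mathcal Y})\|_q+2\|\sqcap_TG_{\mathcal Y}-G_{\mathcal Y_T}\|_q.$$
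At a point $t$, only targets on the other side of $\partial\mathcal C_T$ contribute to the last difference. Since $g\le w^2$, its absolute value is at most
$$e^{-\operatorname{dist}(t,\partial\mathcal C_T)^2/4}\sum_yw(t-y).$$
By (4), the integral of its $q$th moment is at most $CT^{d-1}$. Assumption 2 therefore holds with $C(\varepsilon+T^{-1/q})$. Apply Theorem 1 with $\eta/2$ to absorb the constant. ∎

## Appendix B: Proof of Lemma 1

By translation, take $x_0=0$, and write $\mathcal E=\mathcal E(0)$. Put $\ell=\log(1/\varepsilon)$ and $R=\ell^{3/5}$. Define the *depth* of a target by $t_y=\ell^{-1}\log_+(1/|y|)$. A number is *dyadic* if it is an integer power of 2. We take $\Omega(0)$ to be the event in the following lemma.

**Lemma 3.** *There is $C_1=C_1(d,\lambda,K)$ such that, with probability at least $1-\varepsilon^{K-1}$, the following hold.*

*(a) $\sum_yt_y\le K$.*

*(b) $\sum_{|y|>R}e^{|y|}w(y)\le\varepsilon$.*

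*(c) For every dyadic $\theta\in[\ell^{-9/10},1]$, there is a polynomial $Q_\theta$ that vanishes at all targets with $\varepsilon^\theta<|y|\le R$ and satisfies*
$$Q_\theta(0)=1,\qquad\deg Q_\theta\le C_1\ell^{4/5},\qquad\log\|Q_\theta\|\le C_1(\theta^{1/4}\ell+\ell^{9/10}).$$

*Step 1: Moments from the image.* Let $P$ have degree at most $\nu$, and let $\xi,\xi'$ be independent standard Gaussian vectors. Put $\tilde P(t)=\mathbb EP(2t+i\sqrt2\xi')$. Completing the square gives
$$(4\pi)^{d/2}\int g(t-x)\tilde P(t)g(t)\,dt=w(x)\,\mathbb EP\big(x+\sqrt2(\xi+i\xi')\big)=w(x)P(x).$$
The last equality holds because nonconstant monomials in $\xi+i\xi'$ have mean zero.

From $\max(1,s)^\nu\le\nu!\,e^s$ we obtain $|\tilde P|g\le C\nu!\|P\|w$ and $|P(y)|\le\nu!\|P\|e^{|y|}$. Summing the identity over both multisets and using (b),
$$\Big|\sum_{\mathcal Y\cap B_R}Pw-\sum_{\mathcal Z}Pw\Big|\le C\,\nu!\,\|P\|(\mathcal E+\varepsilon).\tag{7}$$

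*Step 2: Choosing a scale.* Put $\beta=\eta/(10+4d)$ and $J=\lceil3K/\beta\rceil$. Independently of $\varepsilon$, fix dyadic numbers $\theta_0,\dots,\theta_J$ with
$$\theta_0\le\beta,\qquad\theta_{i+1}\le\theta_i/2,\qquad C_1\theta_{i+1}^{1/4}\le\theta_i/8.$$
Set $\theta_\circ=\theta_J$ and $k=\lceil K/\theta_J\rceil$. By (a), at most $k$ targets have depth at least $\theta_J$. Define
$$W_i=\sum_{y:\ t_y\ge\theta_{i+1}}\min(t_y,\theta_i).$$

A target contributes at most $3t_y$ to $\sum_{i<J}W_i$. Indeed, the indices with $\theta_i\le t_y$ contribute at most $2t_y$ in total, and at most one other index contributes. By (a), we can therefore fix $i<J$ with $W_i\le\beta$.

Among the radii $\varepsilon^{\theta_i}\ell^j$, $0\le j\le k$, choose $\rho$ such that no target has $\rho<|y|\le\ell\rho$. Then
$$\varepsilon^{\theta_i}\le\rho\le\ell\rho\le\varepsilon^{\theta_i/2}\le\varepsilon^{\theta_{i+1}}.$$
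Let $S=\mathcal Y\cap B_\rho$ and $n=|S|\le k$. Each point of $S$ contributes at least $\theta_i/2$ to $W_i$, so
$$\rho^{-n}\le\varepsilon^{-2\beta}.\tag{8}$$

*Step 3: Removing the other targets.* Define
$$Q(x)=Q_{\theta_{i+1}}(x)\prod_{y\in\mathcal Y:\ \ell\rho<|y|\le\varepsilon^{\theta_{i+1}}}\Big(1-\frac{x\cdot y}{|y|^2}\Big),\qquad F=Q^2w.$$
By (c), $\|Q_{\theta_{i+1}}\|\le\varepsilon^{-\theta_i/4}$. There are at most $k$ linear factors. Each has norm at most $C\varepsilon^{-t_y}$, and their depths sum to at most $W_i$. Hence $\|Q\|\le\varepsilon^{-2\beta}$.

The function $F$ is entire, is nonnegative on $\mathbb R^d$, and vanishes on $(\mathcal Y\cap B_R)\setminus S$. On the complex polydisc of radius $6\rho$, we have $Q_{\theta_{i+1}}=1+O(\varepsilon^{\theta_i/4})$, and each linear factor is $1+O(1/\ell)$. Thus $F=1+o(1)$ uniformly on this polydisc.

Put $\nu_0=(2d+1)k$. We apply (7) to $PQ^2$, whose degree is $O(\ell^{4/5})$ when $\deg P$ is bounded. The factorial is then $\varepsilon^{-o(1)}$, and so
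$$\Big|\sum_SPF-\sum_{\mathcal Z}PF\Big|\le\varepsilon^{-5\beta}(\mathcal E+\varepsilon)\|P\|\qquad(\deg P\le2\nu_0+2k).\tag{9}$$

*Step 4: Removing the other estimates.* We use a nonnegative test function, as is standard for positive sources [12], [13]. Take $P=(1+|x|^2)^{\nu_0}\prod_{y\in S}|x-y|^2$ in (9). This polynomial vanishes on $S$, and its last product is at least $\rho^{2n}$ outside $B_{2\rho}$. By (8),
$$\sum_{z\in\mathcal Z,\ |z|>2\rho}(1+|z|^2)^{\nu_0}F(z)\le C\varepsilon^{-9\beta}(\mathcal E+\varepsilon)=o(1).\tag{10}$$
Since $F=1+o(1)$ on $B_{6\rho}$, no estimate has $2\rho<|z|\le6\rho$.

Let $S'=\mathcal Z\cap B_{2\rho}$. Combining (9) and (10),
$$\Big|\sum_SPF-\sum_{S'}PF\Big|\le C\varepsilon^{-9\beta}(\mathcal E+\varepsilon)\|P\|\qquad(\deg P\le\nu_0).\tag{11}$$
For $P=1$, this reads $|S'|(1+o(1))=n+o(1)$. As $n\le k$, we get $|S'|=n$. Hence $B_{2\rho}$ is balanced, and its radius lies in $[\varepsilon^\eta,\varepsilon^{\theta_\circ}]$.

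*Step 5: Removing the weight.* If $n=0$, we are done. Otherwise, interpolate $1/F$ by Newton's formula in each variable, using the coordinates of the $2n$ points of $S$ and $S'$ as nodes. This gives a real polynomial $\Psi$ of degree at most $2dn$, with $\Psi F=1$ on $S\cup S'$.

In the variable $x/(2\rho)$, the nodes lie in $[-1,1]$, and $1/F$ is holomorphic and bounded by 2 on the polydisc of radius 3. Cauchy's formula bounds all divided differences by a constant, however close the nodes are. Scaling back,
$$\|\Psi\|\le C\rho^{-2dn}\le C\varepsilon^{-4d\beta}.$$
Apply (11) to $P\Psi$ with $\deg P\le k$. Since $C\varepsilon^{-(9+4d)\beta}\le\varepsilon^{-\eta}$, the lemma follows. ∎

## Appendix C: Proof of Lemma 2

This lemma is a variant of the local moment bounds in [6], which also pass from power sums to roots of polynomials.

Translate $y$ to the origin. This changes $\zeta$ by at most a constant factor and leaves all points in $B_1$. Put $\kappa=\prod_{x\in S\setminus\{0\}}|x|^{-1}$. A union bound on the sphere gives $b=b(k,d)\in(0,1)$ and a unit vector $u$ with $|u\cdot x|\ge b|x|$ for all $x\in S\cup S'$. Define
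$$f(z)=\prod_{x\in S}(z-u\cdot x),\qquad\tilde f(z)=\prod_{x\in S'}(z-u\cdot x).$$
The first $n$ power sums of their roots differ by at most $C\zeta$. By Newton's identities, $|f-\tilde f|\le C_2\zeta$ on the closed unit disc.

Put $A=2C_2(2/b)^k$. Among the numbers $A\zeta\kappa(4/b)^j$, $0\le j\le2k$, choose $h$ such that no point of $S\cup S'$ has $h<|x|\le4h/b$. It suffices to show that the origin is matched within distance $2h$. This is clear if $h\ge1/2$, so assume $h<1/2$.

Let $|z|=2h$ and $x\in S$. If $|x|\le h$, then $|z-u\cdot x|\ge h\ge|x|$. Otherwise $|u\cdot x|\ge b|x|>4h$, so $|z-u\cdot x|\ge b|x|/2$. The factor for $x=0$ has modulus $2h$. Therefore
$$|f(z)|\ge(b/2)^kh/\kappa>C_2\zeta.$$
By Rouché's theorem, $f$ and $\tilde f$ have equally many roots in $|z|<2h$. These roots correspond exactly to the points in $B_h$. Hence $B_h$ is balanced. ∎

## Appendix D: Proof of Lemma 3

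Since $d\ge2$, inequality (4) gives $\mathbb E\prod_y\max(1,1/|y|)\le C$. Hence (a) fails with probability at most $C\varepsilon^K$. The sum in (b) has mean at most $Ce^{-R^2/8}$, so (b) fails with probability at most $\varepsilon^K$. Again by (4), $|\mathcal Y\cap B_R|\le CR^d$ except with probability $e^{-R^d}\le\varepsilon^K$.

For (c), one linear factor per target would be too expensive. We instead remove all but a few targets with one polynomial of low degree, using the maximal-volume principle [16].

We need the Remez inequality of Brudnyi and Ganzburg [17]. If $B\subset\mathbb R^d$ is a convex body, $\Gamma\subset B$ has positive volume and $\deg P\le\nu$, then
$$\sup_B|P|\le(4d|B|/|\Gamma|)^\nu\sup_\Gamma|P|.$$
Also, the Euclidean norm of the coefficients of $P$ is at most its supremum on the unit polydisc. By Bernstein's growth bound in each variable, that supremum is at most $3^{d\nu}\sup_{[-1,1]^d}|P|$. Thus, if $\nu\ge1$ and the coefficients of $P$ have Euclidean norm one,
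$$\big|\{x\in B_R:|P(x)|\le e^{-\alpha\nu}\}\big|\le4d\,3^d|B_R|e^{-\alpha}.\tag{12}$$

**Claim.** *Fix a Borel set $U\subset B_R\setminus\{0\}$, an integer $\nu\ge1$ and $\alpha\ge\ell^{1/5}$. Put $N=\binom{\nu+d}{d}$ and $m=\lceil2K\ell/\alpha\rceil$. Outside an event of probability at most $\varepsilon^K$, the following holds. If $|\mathcal Y\cap U|+1<N$, then some polynomial of degree at most $\nu$ and norm at most $e^{2\alpha\nu}$ equals 1 at the origin and vanishes at all but fewer than $m$ points of $\mathcal Y\cap U$.*

*Proof.* Let $v(x)\in\mathbb R^N$ be the vector of monomials of degree at most $\nu$, and put $\tau=e^{-\alpha\nu}$. Choose $I\subset\mathcal Y\cap U$ to maximize $\tau^{-|I|}$ times the volume spanned by $v(0)$ and the vectors $v(y)$, $y\in I$. The maximum is at least 1, the value for $I=\emptyset$.

Removing a point does not increase this quantity. So for $y\in I$, the vector $v(y)$ is at distance at least $\tau$ from the span of the others. Hence there is a polynomial $P_y$, with Euclidean coefficient norm at most $1/\tau$, that equals 1 at $y$ and vanishes on $(I\setminus\{y\})\cup\{0\}$.

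The polynomial $1-\sum_{y\in I}P_y$ equals 1 at the origin and vanishes on $I$. Since $N\le(d+1)^\nu$, its norm is at most $N^{3/2}/\tau\le e^{2\alpha\nu}$.

It remains to count the targets of $U$ outside $I$. For a finite set $\mathcal W$, let $V(\mathcal W)$ be the span of $v(x)$ over $x\in\{0\}\cup(\mathcal W\cap U)$. If this is a proper subspace, put
$$\Gamma(\mathcal W)=\{x\in B_R:\operatorname{dist}(v(x),V(\mathcal W))\le\tau\},$$
and otherwise put $\Gamma(\mathcal W)=\emptyset$. A unit normal to $V(\mathcal W)$ defines a polynomial bounded by $\tau$ on $\Gamma(\mathcal W)$. By (12), $\lambda|\Gamma(\mathcal W)|\le e^{-\alpha/2}$ for every $\mathcal W$.

Adding a point to $I$ does not increase the maximized quantity either. So every other target $y\in U$ has $\operatorname{dist}(v(y),V(I))\le\tau$. Suppose that $|\mathcal Y\cap U|+1<N$ and that $y_1,\dots,y_m$ are distinct such targets. Then $V(\mathcal Y\setminus\{y_1,\dots,y_m\})$ is proper and contains $V(I)$. Hence all of them lie in $\Gamma(\mathcal Y\setminus\{y_1,\dots,y_m\})$. By (3), such a tuple exists with probability at most $e^{-\alpha m/2}\le\varepsilon^K$. ∎

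We apply the claim on a sequence of annuli. In each annulus, we remove every remaining target $y$ with the factor $1-x\cdot y/|y|^2$, whose norm is at most $1+\sqrt d/|y|$. Let $\theta_*$ be the dyadic number in $[\ell^{-9/10},2\ell^{-9/10})$.

*Outer annulus.* The set $U=\{\varepsilon^{\theta_*}<|x|\le R\}$ holds at most $CR^d$ targets. Take $\nu=\lceil C'R\rceil$ with $C'$ large, and $\alpha=\ell^{1/5}$. Then $m\le C\ell^{4/5}$. The resulting polynomial has degree at most $C\ell^{4/5}$, and the logarithm of its norm is at most
$$2\alpha\nu+m(\theta_*\ell+C)\le C\ell^{9/10}.$$

*Inner annuli.* For dyadic $\theta\in[\theta_*,1]$, the set $U=\{\varepsilon^{2\theta}<|x|\le\varepsilon^\theta\}$ holds at most $K/\theta$ targets, by (a). Since $d\ge2$, we have $N>\nu^2/2+1$, so $\nu=\lceil\sqrt{2K/\theta}\,\rceil$ suffices.

Take $\alpha=\theta^{3/4}\ell$, which is at least $\ell^{13/40}$. Then $m\le C\theta^{-3/4}$. The resulting polynomial has degree at most $C\theta^{-3/4}$, and the logarithm of its norm is at most
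$$2\alpha\nu+m(2\theta\ell+C)\le C\theta^{1/4}\ell.$$

Let $Q_\theta$ be the product of the outer polynomial and the inner polynomials with parameters in $[\theta_*,\theta/2]$. Summing the geometric series, and using $\theta_*^{-3/4}\le\ell^{27/40}\le\ell^{4/5}$, gives (c). There are at most $\ell$ annuli, so the total failure probability is at most $C\ell\varepsilon^K\le\varepsilon^{K-1}$. ∎

## Appendix E: Proof of Theorem 2

Let $H_h(\mathcal Y,\mathcal Z)$ count the points of either multiset that have no point of the other within distance $h$. Then $M_r\ge H_r$, and $D_p\ge h^pH_h/2$ for $h\le c$.

We will construct $\mathcal Y'$ and $\hat Y$ such that $(\mathcal Y,\hat Y)$ and $(\mathcal Y',\hat Y)$ have the same law. We will also mark some points of $\mathcal Y$ as *witnesses*. These are more than $2h$ from each other and from $\mathcal Y'$.

Consider a witness in $\mathcal C_T$. If it has no estimate within distance $h$, it counts toward $H_h(\mathcal Y_T,\mathcal Z_T)$. Otherwise, a nearby estimate counts toward $H_h(\mathcal Y'_T,\mathcal Z_T)$, and different witnesses give different estimates. The two counts have the same law, so
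$$\mathbb EH_h(\mathcal Y_T,\mathcal Z_T)\ge\tfrac12\,\mathbb E\,\#\{\text{witnesses in }\mathcal C_T\}.\tag{13}$$

*Position errors.* Define a map $\iota$ on $k$-point configurations as follows.

- For $k=1$, reflect the point through the center of the unit cube.
- For $k=2$, reflect the pair in the hyperplane through its centroid orthogonal to the first axis.
- For $k=3$, reflect the triple through its centroid.

Each map is an affine involution of $(\mathbb R^d)^k$ that commutes with permutations, so it preserves Lebesgue measure on configurations. Each also preserves all moments of degree below $k$.

Choose a configuration that differs from its image, with both inside the open unit cube. For $k=2$, this requires $d\ge2$. For a small neighborhood $\mathcal U$ of it, the families $\mathcal U$ and $\iota\mathcal U$ are disjoint and stay inside the cube. Moreover, for some $h_0>0$, every configuration in $\mathcal U$ has a point more than $2h_0$ from the image configuration and from the boundary of the cube.

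Tile $\mathbb R^d$ by a uniformly shifted grid of cubes of side $\delta$, independent of $\mathcal Y$. Call a cube *active* if its rescaled content belongs to $\mathcal U\cup\iota\mathcal U$. Form $\mathcal Y'$ by applying $\iota$ in every active cube. Given the grid, this is an involution that preserves the Poisson law. The pair $(\mathcal Y,\mathcal Y')$ is therefore exchangeable, and the random shift makes it stationary. Set
$$\hat Y=\tfrac12(G_{\mathcal Y}+G_{\mathcal Y'}).$$

By Taylor's theorem, $|\hat Y(0)-G_{\mathcal Y}(0)|\le C\delta^kV$, where $V=\sum e^{-|a|}$ runs over the centers $a$ of active cubes. Given the grid, cubes are active independently, with probability of order $\delta^{kd}$. Expanding powers of $V$ gives $\mathbb EV^j\le C_j\delta^{(k-1)d}$ for each integer $j\ge1$. Since $V^q\le V+V^{\lceil q\rceil}$,
$$\mathbb E|\hat Y(0)-G_{\mathcal Y}(0)|^q\le C\delta^{kq+(k-1)d}.$$
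Choose $\delta$ so that the right side equals $\varepsilon^q$.

Each cube whose rescaled content lies in $\mathcal U$ supplies one witness for $h=h_0\delta$. These witnesses have intensity of order $\delta^{(k-1)d}$. By (13), $T^{-d}\mathbb ED_p$ is at least a constant times $\delta^{p+(k-1)d}$, which is of order $\varepsilon^{\gamma_k}$.

*Missed and false targets.* Take independent Poisson processes $\mathcal Y^0,\mathcal Y^1,\mathcal Y^2$ with intensities $\lambda-\mu,\mu,\mu$. Put
$$\mathcal Y=\mathcal Y^0\cup\mathcal Y^1,\qquad\mathcal Y'=\mathcal Y^0\cup\mathcal Y^2,\qquad\hat Y=G_{\mathcal Y^0}.$$
The same moment expansion gives $\mathbb EG_{\mathcal Y^1}(0)^q\le C\mu$, so we take $\mu=\varepsilon^q/C$. With $h=r$, the witnesses are the points of $\mathcal Y^1$ that have no other point of the three processes within distance $2r$. Their intensity is $\mu e^{-(\lambda+\mu)|B_{2r}|}$, and (13) completes the proof. ∎

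*Proof of Corollary 2.* If $1/p\ge1/q+1/d$, then $d\ge2$ and $p\le p_*$. Corollary 1 gives the upper bound, and $\gamma_1=p$ gives the lower bound.

Suppose instead that the condition fails. If $d\ge2$, then $p>p_*$, which is equivalent to $\gamma_2<p$. If $d=1$, then $\gamma_3=q(p+2)/(3q+2)<p$ for all $p,q\ge1$. In both cases, Theorem 2 excludes the rate $\varepsilon^{1+o(1)}$. ∎
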